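# A Short Proof of the Subsampling Confidence Bound for Persistence Diagrams of Time-delay Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Park, An, Kim and Kim showed that subsampling gives a confidence bound for the persistence diagram of the time-delay embedding of a periodic $C^{1,1}$ signal. Under an additional level-set assumption, they showed that the bound remains valid as the embedding dimension tends to infinity. We give a short proof of these results whose only substantial external input is the stability theorem for persistence diagrams. It rests on the fact that $b$ points cannot approximate a curve of diameter $D$ to within less than $D/(2b)$. The proof requires only a Lipschitz signal and needs no level-set assumption. For $n$ independent uniform sampling times and subsample size $b=o(n/\log n)$, it improves the error probability from $\alpha+O((b/n)^{1/4})$ to $O(n^{-p})$ for every $p>0$. As in the original work, the limiting statements concern signals of mean zero and variance one.

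**Keywords and phrases** Time-delay embedding, subsampling, persistence diagram, confidence set

## 1 Introduction

Repetition in a time series can be studied geometrically. A time-delay embedding turns a periodic signal into a closed curve, and a persistence diagram records the scales at which loops of that curve appear and disappear. Perea and Harer [6] analyzed this construction and proved that, after centering and normalization, the diagrams converge as the embedding dimension grows.

A diagram computed from a finite sample needs an error bar. Fasy et al. [3] obtain one from the Hausdorff distances between the sample and its subsamples, and justify it for manifolds of positive reach. Park, An, Kim and Kim [4] carry this method over to time-delay embeddings. Their main result is that the subsampling radius is a valid confidence bound in fixed dimension, that it converges as the dimension grows, and that its limit is valid for the limiting diagrams. A revised version [5] treats fixed windows and nonuniform sampling times, under conditions that ensure positive reach.

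The proof in [4] has several stages. The trajectory is shown to be an embedded manifold. Its reach and the derivatives of the masses of small balls are then controlled, so that the subsampling theorem of [3] applies. Convergence is derived from the Fourier truncation estimates of [6]. Finally, coverage is passed to the limit by separating the pairwise distances in the sample and counting subsamples near the quantile. This last stage requires an assumption on the level sets of a cosine series.

**Our contribution.** We replace these stages with two elementary observations. First, if the sampling times leave no long gap, then one deterministic number lies between the error and the radius. For a Lipschitz trajectory of diameter at least $D$,

$$\text{bottleneck error}\ \le\ \frac{D}{3b}\ \le\ \text{subsampling radius}.$$

Second, a window is a step-function approximation to a translate of the signal. This places all embedding dimensions, and their limit, in the single space $L^2$, where the same pair of inequalities applies to all large dimensions at once. We recover Theorems 8, 10, 11 and 13 and Lemma 12 of [4], with weaker hypotheses and a smaller error probability. No result of [3], [4], [5] or [6] is used. The results of [4] on the manifold structure and homotopy type of the trajectory are separate statements, which we neither need nor reprove.

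The idea of comparing the resolution of a sample with that of a much smaller subsample is not ours. It underlies the condition $b=o(n/\log n)$ in [3]. Carrière, Michel and Oudot [1, Section 3.3] also use it on smooth submanifolds of positive reach, where they tune Mapper by the Hausdorff distance to an arbitrary subset of size $n/(\log n)^{1+\beta}$. Our bound on gaps is the usual union bound of set estimation, as in [3, Lemma 4]. What we add is that, for curves, connectedness supplies the comparison without any manifold structure, and that this comparison alone gives coverage, uniformly in the embedding dimension.

## 2 Preliminaries

This section fixes the notation and states the stability theorem.

### 2.1 Time-delay Embedding

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Integrals over $\mathbb T$, and the norm of $L^2(\mathbb T)$, refer to the uniform probability measure. For a signal $f$, write

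$$SW_{m,\tau}f(t)=\big(f(t),f(t+\tau),\dots,f(t+m\tau)\big)\in\mathbb R^{m+1}.$$

Let $C$ subtract from a vector the mean of its coordinates, and let $\nu(u)=u/\|u\|$ for $u\ne0$. For $f:\mathbb T\to\mathbb R$ and $N\ge1$, put

$$\tau_N=\frac{2\pi}{2N+1},\qquad \gamma_N=\frac{SW_{2N,\tau_N}f}{\sqrt{2N+1}},\qquad \bar\gamma_N=\nu\circ C\circ\gamma_N .$$

These are the rescaled embedding and the centered, normalized embedding of [4]. The curve $\bar\gamma_N$ is *defined* when $C\gamma_N$ never vanishes. Any statement about it, here or in [4], presupposes this.

### 2.2 Persistence Diagrams and Their Stability

Let $A$ be a nonempty compact subset of a real Hilbert space $E$. Its Čech complex at scale $r$ consists of the finite subsets of $A$ that lie in some closed ball of $E$ of radius $r$. We write $\mathcal P(A)$ for the persistence diagram of this filtration, in any fixed degree and over a fixed field. In Euclidean space, the nerve theorem identifies it with the diagram of the distance function to $A$. The bottleneck and Hausdorff distances are denoted by $d_B$ and $d_H$.

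► **Theorem 1** (Stability; [2, Proposition 5.4 and Theorem 5.6]). *For nonempty compact sets $A,B\subset E$, the diagrams $\mathcal P(A)$ and $\mathcal P(B)$ are well defined, and*
$$d_B(\mathcal P(A),\mathcal P(B))\le d_H(A,B).$$

Scaling $A$ scales its diagram by the same factor. Placing $E$ inside a larger Hilbert space leaves the diagram unchanged, because projecting the center of a ball onto $E$ does not increase its distance to any point of $A$.

Everything below also holds for the Vietoris–Rips filtration with edges of length at most $2r$ at scale $r$. In that case Theorem 1 follows from [2, Proposition 5.1 and Theorem 5.2].

### 2.3 The Subsampling Radius

Let $I$ be a compact interval of length $\ell>0$, let $\gamma:I\to E$ be continuous, and let $T=\{t_1,\dots,t_n\}\subset I$. The error to be bounded is

$$\Delta(\gamma)=d_B\big(\mathcal P(\gamma(T)),\mathcal P(\gamma(I))\big).$$

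Fix $1\le b\le n$ and $\alpha\in(0,1)$. For $J\subset\{1,\dots,n\}$, write $T_J=\{t_j:j\in J\}$. The radius introduced in [3] is

$$c_\alpha(\gamma)=2\inf\{r\ge0:L_\gamma(r)\le\alpha\},\qquad L_\gamma(r)=\binom nb^{-1}\sum_{|J|=b}\mathbf 1\big\{d_H(\gamma(T_J),\gamma(T))>r\big\}.$$

The radii called $c_\alpha^N$ and $\bar c_\alpha^N$ in [4] are $c_\alpha(\gamma_N)$ and $c_\alpha(\bar\gamma_N)$.

## 3 Assumptions and Statistical Models

We use one model for general curves and a special case of it for periodic signals.

► **Assumption 1.** The times $t_1,\dots,t_n$ are i.i.d. on $I$, with density at least $\lambda/\ell$ for some fixed $\lambda\in(0,1]$.

► **Assumption 2.** The signal $f:\mathbb T\to\mathbb R$ is $K$-Lipschitz, and the times are i.i.d. uniform on $I=[0,2\pi]$. Thus Assumption 1 holds with $\ell=2\pi$ and $\lambda=1$.

Every $C^{1,1}$ function on $\mathbb T$ is Lipschitz, so Assumption 2 includes the model of [4, Section 4]. We call $f$ *standardized* if $\int_{\mathbb T}f=0$ and $\int_{\mathbb T}f^2=1$.

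For comparison, we list the results of [4] in our notation. They assume $f\in C^{1,1}$, $b\to\infty$ and $b=o(n/\log n)$. They also assume that $f$ is standardized, except for the statement about $\bar\gamma_N$ in (a).

**(a)** [4, Theorems 8 and 10] For $\eta=\gamma_N$ and for $\eta=\bar\gamma_N$,
$$P\big(\Delta(\eta)>c_\alpha(\eta)\big)\le\alpha+O\big((b/n)^{1/4}\big).$$

**(b)** [4, Theorem 11 and Lemma 12] As $N\to\infty$, the radii for the two embeddings have a common limit $c_\alpha^\infty$. Their sample diagrams have a common limit $\mathcal P_\infty(\bar X)$, and their support diagrams have a common limit $\mathcal P_\infty(\bar M)$.

**(c)** [4, Theorem 13] Suppose that every level set of $\sum_{m\ge1}(\hat f(m)^2+\hat f(-m)^2)\cos(mt)$ has Lebesgue measure zero. Then the bound $\alpha+O((b/n)^{1/4})$ holds for
$$P\big(d_B(\mathcal P_\infty(\bar X),\mathcal P_\infty(\bar M))>c_\alpha^\infty\big),$$
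and also for $P(\Delta(\gamma_N)>c_\alpha^\infty)$ in the limit $N\to\infty$.

Since $n^{-1/4}\le(b/n)^{1/4}$, a bound of $O(n^{-p})$ for every $p>0$ implies the bounds in (a) and (c).

## 4 Subsampling Confidence Bound for Sliding Window

### 4.1 Confidence Bound in a Fixed Dimension

All of our coverage statements come from the following theorem. Divide $I$ into $k$ intervals of equal length, and let $A_k$ be the event that each of them contains a sampling time.

► **Theorem 2.** *Suppose Assumption 1 holds. Let $\Lambda,D>0$ and $k=\lceil 3\Lambda\ell b/D\rceil$. On the event $A_k$,*

$$\Delta(\gamma)\le\frac{D}{3b}\le c_\alpha(\gamma)\tag{1}$$

*for every $\alpha\in(0,1)$ and every $\Lambda$-Lipschitz curve $\gamma$ from $I$ to a Hilbert space with $\operatorname{diam}\gamma(I)\ge D$. Moreover,*

$$P(A_k^c)\le k\,e^{-\lambda n/k}.\tag{2}$$

*If $\Lambda,D$ are fixed and $b=o(n/\log n)$, the right side of (2) is $O(n^{-p})$ for every $p>0$.*

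The curve may have corners, cross itself or retrace itself. To obtain (a), we therefore only have to check that the two embeddings are Lipschitz.

► **Corollary 3.** *Let $b=o(n/\log n)$. Under Assumption 1, every fixed Lipschitz curve $\gamma:I\to E$ satisfies*

$$P\big(\Delta(\gamma)>c_\alpha(\gamma)\big)=O(n^{-p})\qquad\text{for every }p>0.$$

*Under Assumption 2, this applies for each fixed $N$ to $\gamma_N$, and to $\bar\gamma_N$ whenever it is defined.*

► **Remark 4.** If $f$ is $K$-Lipschitz on $I+[0,m\tau]$, periodic or not, then $SW_{m,\tau}f$ is $K\sqrt{m+1}$-Lipschitz on $I$. Hence Corollary 3 also contains the confidence bound of [5, Theorem 5.1].

### 4.2 Convergence of Confidence Bound

The limiting object is the curve of translates of the signal,

$$\gamma_\infty:[0,2\pi]\to L^2(\mathbb T),\qquad \gamma_\infty(t)=f(t+\cdot).$$

Let $N_0$ be the least $N\ge1$ with $K\tau_N\le1/10$.

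► **Theorem 5.** *Let $f:\mathbb T\to\mathbb R$ be $K$-Lipschitz and standardized, let $I=[0,2\pi]$, and let $N\ge N_0$. Then $\bar\gamma_N$ is defined. For every sample $T$, every $1\le b\le n$, every $\alpha\in(0,1)$ and each $\eta\in\{\gamma_N,\bar\gamma_N\}$,*

$$|c_\alpha(\eta)-c_\alpha(\gamma_\infty)|\le8K\tau_N$$

*and*

$$d_B\big(\mathcal P(\eta(U)),\mathcal P(\gamma_\infty(U))\big)\le2K\tau_N\qquad\text{for }U=T\text{ and }U=I.$$

Since $\tau_N\to0$, this gives (b) and identifies the limits:

$$c_\alpha^\infty=c_\alpha(\gamma_\infty),\qquad \mathcal P_\infty(\bar X)=\mathcal P(\gamma_\infty(T)),\qquad \mathcal P_\infty(\bar M)=\mathcal P(\gamma_\infty(I)).$$

The event in Theorem 2 depends only on the sampling times. It therefore serves all the curves in the family

$$\Gamma=\{\gamma_\infty\}\cup\{\gamma_N,\bar\gamma_N:N\ge N_0\}$$

at once.

► **Theorem 6.** *Suppose Assumption 2 holds and $f$ is standardized. Let $1\le b\le n$ and $k=\lceil12\pi Kb\rceil$. Then*

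$$P\Big(\Delta(\eta)>c_\alpha(\eta')\ \text{ for some }\eta,\eta'\in\Gamma\text{ and some }\alpha\in(0,1)\Big)\le k\,e^{-n/k}.$$

*In particular, if $b=o(n/\log n)$, then for every $p>0$,*

$$P\big(d_B(\mathcal P_\infty(\bar X),\mathcal P_\infty(\bar M))>c_\alpha^\infty\big)=O(n^{-p})\quad\text{and}\quad \sup_{N\ge N_0}P\big(\Delta(\gamma_N)>c_\alpha^\infty\big)=O(n^{-p}).$$

This gives (c) without the level-set assumption. We read the limit of probabilities in (c) as an upper limit, since convergence of those probabilities is not established in [4] or here. Theorem 6 bounds every term with $N\ge N_0$.

## 5 Concluding Remarks

For a Lipschitz trajectory, the validity of the subsampling bound follows from connectedness and from the absence of long gaps between sampling times. The proof of (1) bounds the Hausdorff distance of every subsample from below. The coverage statements therefore remain true when $L_\gamma$ averages over any nonempty list of subsamples of size $b$. This includes the Monte Carlo procedure of [4, Algorithm 1], with any number of draws. The proof also shows that the method is conservative: under our sampling assumptions and with $b=o(n/\log n)$, its coverage tends to one at every nominal level.

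**Future Work:** It would be useful to find a smaller data-dependent radius whose coverage tends to $1-\alpha$, uniformly in the embedding dimension.

## References

1. Mathieu Carrière, Bertrand Michel, and Steve Oudot. Statistical analysis and parameter selection for Mapper. *Journal of Machine Learning Research*, 19, 2018. arXiv:1706.00204.
2. Frédéric Chazal, Vin de Silva, and Steve Oudot. Persistence stability for geometric complexes. *Geometriae Dedicata*, 173:193–214, 2014. arXiv:1207.3885.
3. Brittany Terese Fasy, Fabrizio Lecci, Alessandro Rinaldo, Larry Wasserman, Sivaraman Balakrishnan, and Aarti Singh. Confidence sets for persistence diagrams. *The Annals of Statistics*, 42(6):2301–2339, 2014.
4. Donghyun Park, Junhyun An, Taehyoung Kim, and Jisu Kim. Subsampling confidence bound for persistent diagram via time-delay embedding. Preprint, 2025. Earlier version of [5].
5. Donghyun Park, Junhyun An, Taehyoung Kim, and Jisu Kim. Topological periodicity test (TopPT) via confidence bound of time-delay embeddings. arXiv:2512.06324.
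6. Jose A. Perea and John Harer. Sliding windows and persistence: An application of topological methods to signal analysis. *Foundations of Computational Mathematics*, 15(3):799–838, 2015.

## A Proofs for Section 4.1

### A.1 Proof of Theorem 2

Write $X=\gamma(T)$ and $M=\gamma(I)$, and suppose that $A_k$ occurs.

*The error is small.* Every point of $I$ is within $\ell/k$ of a sampling time. By Theorem 1,

$$\Delta(\gamma)\le d_H(X,M)\le\frac{\Lambda\ell}{k}\le\frac D{3b}.$$

*The radius is large.* Let $S=\gamma(T_J)$ with $|J|=b$, and put $h=d_H(S,M)$. Let $x_0\in M$ be an endpoint of a diameter of $M$, and let $\phi(x)=\|x-x_0\|$. Since $M$ is connected, $\phi(M)$ contains $[0,D]$. Since $\phi$ is $1$-Lipschitz, the intervals $[\phi(s)-h,\phi(s)+h]$ with $s\in S$ cover $\phi(M)$. Comparing lengths gives $D\le2bh$. Hence

$$d_H(S,X)\ge d_H(S,M)-d_H(X,M)\ge\frac D{2b}-\frac D{3b}=\frac D{6b}.$$

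This holds for every $J$, so $L_\gamma(r)=1>\alpha$ whenever $r<D/(6b)$. Thus $c_\alpha(\gamma)\ge D/(3b)$, which proves (1).

*The event is likely.* Each of the $k$ intervals contains no sampling time with probability at most $(1-\lambda/k)^n\le e^{-\lambda n/k}$. A union bound gives (2). If $b=o(n/\log n)$, then $k=o(n/\log n)$. For all large $n$ we then have $k\le n$ and $\lambda n/k\ge(p+1)\log n$, so $ke^{-\lambda n/k}\le n^{-p}$. ◀

### A.2 Proof of Corollary 3

If $\gamma$ is constant, then $\Delta(\gamma)=0$ and the probability is zero. Otherwise, apply Theorem 2 with $D=\operatorname{diam}\gamma(I)$.

Under Assumption 2, each of the $2N+1$ coordinates of $SW_{2N,\tau_N}f$ is $K$-Lipschitz, so $\gamma_N$ is $K$-Lipschitz. So is $C\gamma_N$, because $C$ is an orthogonal projection. For nonzero vectors $u,v$ in a real Hilbert space, expanding both sides gives

$$\|u-v\|^2=\big(\|u\|-\|v\|\big)^2+\|u\|\,\|v\|\,\|\nu(u)-\nu(v)\|^2 .$$

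Consequently, for every $\sigma>0$,

$$\nu\text{ is }(1/\sigma)\text{-Lipschitz on }\{u:\|u\|\ge\sigma\}.\tag{3}$$

If $\bar\gamma_N$ is defined, then $\sigma=\min_t\|C\gamma_N(t)\|$ is positive by compactness, and $\bar\gamma_N$ is $(K/\sigma)$-Lipschitz. ◀

## B Proofs for Section 4.2

### B.1 Proof of Theorem 5

Identify $x=(x_0,\dots,x_{2N})\in\mathbb R^{2N+1}$ with the step function equal to $\sqrt{2N+1}\,x_j$ on $[j\tau_N,(j+1)\tau_N)$. This is a linear isometry into $L^2(\mathbb T)$, so it changes neither diagrams nor radii. Under it, $C$ becomes the orthogonal projection $u\mapsto u-\int_{\mathbb T}u$.

At a point $s\in[j\tau_N,(j+1)\tau_N)$, the function $\gamma_N(t)$ takes the value $f(t+j\tau_N)$, while $\gamma_\infty(t)$ takes the value $f(t+s)$. Therefore

$$\|\gamma_N(t)-\gamma_\infty(t)\|\le K\tau_N .$$

Since $f$ is standardized, $\gamma_\infty(t)$ is a unit vector fixed by both $C$ and $\nu$. It follows that $\|C\gamma_N(t)-\gamma_\infty(t)\|\le K\tau_N\le1/10$. In particular $\|C\gamma_N(t)\|\ge1/2$, so $\bar\gamma_N$ is defined. Using (3) with $\sigma=1/2$, we conclude that for both $\eta=\gamma_N$ and $\eta=\bar\gamma_N$,

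$$\eta\text{ is }2K\text{-Lipschitz}\qquad\text{and}\qquad\sup_t\|\eta(t)-\gamma_\infty(t)\|\le\varepsilon:=2K\tau_N.\tag{4}$$

By (4), $d_H(\eta(U),\gamma_\infty(U))\le\varepsilon$ for every nonempty compact $U\subset I$. Theorem 1 now gives the bound on the diagrams.

Taking $U=T$ and $U=T_J$, we also see that each distance $d_H(\eta(T_J),\eta(T))$ is within $2\varepsilon$ of its counterpart for $\gamma_\infty$. Hence $L_\eta(r+2\varepsilon)\le L_{\gamma_\infty}(r)$ for all $r$, and the same holds with the two curves exchanged. The radii therefore differ by at most $4\varepsilon=8K\tau_N$. ◀

### B.2 Proof of Theorem 6

The curve $\gamma_\infty$ is $K$-Lipschitz because $f$ is. Its diameter is at least $\sqrt2$, since Fubini's theorem gives

$$\int_{\mathbb T}\|\gamma_\infty(t)-\gamma_\infty(0)\|^2\,dt=2\int_{\mathbb T}f^2-2\Big(\int_{\mathbb T}f\Big)^2=2 .$$

By (4), where $\varepsilon\le1/5$, every curve in $\Gamma$ is $2K$-Lipschitz and has diameter at least $\sqrt2-2/5>1$. Apply Theorem 2 with $\Lambda=2K$, $D=1$, $\ell=2\pi$ and $\lambda=1$, so that $k=\lceil12\pi Kb\rceil$. Outside an event of probability at most $ke^{-n/k}$,

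$$\Delta(\eta)\le\frac1{3b}\le c_\alpha(\eta')\qquad\text{for all }\eta,\eta'\in\Gamma\text{ and all }\alpha\in(0,1).$$

This is the first assertion. For the other two, take $(\eta,\eta')=(\gamma_\infty,\gamma_\infty)$ and $(\eta,\eta')=(\gamma_N,\gamma_\infty)$, and use the last sentence of Theorem 2. ◀
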